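# Compression-based Acquisition of Motion-compensated Video: The Cost of Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study efficient compressed sensing with a model of MPEG-4 prediction that has $16\times16$ macroblocks, half-pixel motion and run-length coded motion vectors. A description of an $n$-pixel video by $k$ runs takes $O(k\log n)$ bits. If interpolated pixels are not rounded, then $k\cdot\mathrm{poly}(\log n/\epsilon)$ nonadaptive measurements and polynomial time suffice to match, in expectation, the mean squared error of the best such description up to an additive $\epsilon$. With rounding the answer changes. Assume that one-way functions secure against circuits exist, that the frame height and the number of frames are at least a fixed power of $n$, and that the measurement noise or the coding distortion is a positive constant. Then every polynomial-time decoder needs $n^{1-o(1)}$ nonadaptive measurements, whatever the matrix, to do appreciably better in the worst case than outputting a gray video. The hard videos can be compressed in polynomial time, and exhaustive search recovers them from $O(k\log n)$ measurements.

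## I. Introduction

In compressed sensing (CS), a signal $\mathbf x\in\mathbb R^n$ is estimated from $\mathbf y=A\mathbf x+\mathbf z$, where $A\in\mathbb R^{m\times n}$ has few rows and $\mathbf z$ is noise. If the signals of interest have a lossy code with $R$ bits, a search over its codebook needs only $O(R)$ measurements [3]. Beygi, Jalali, Maleki and Mitra [1], [2] asked whether existing codes, such as JPEG2000 and MPEG-4, can be used in this way efficiently. Their compression-based gradient descent (C-GD) succeeds with $O(R)$ measurements, provided that the encoder maps every input to a nearest codeword [2, Assumption 1].

A video encoder does not have this property. It commits to one frame at a time, and each decision changes all later predictions. Guarantees for inexact projections [2], [4], [5] still require the projection to be nearly optimal in some sense, and motion-based recovery methods such as [6] are supported by experiments. This leaves the following question: is there any measurement matrix, and any efficient algorithm, that acquires a video at the bit rate of a motion-compensated code?

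We answer it for a model of MPEG-4 prediction. If the decoder interpolates in exact arithmetic, the answer is yes, up to polylogarithmic factors and any fixed additive error. The algorithm never projects onto the codebook. If the decoder rounds interpolated pixels, as MPEG-4 does, the answer is no for stable nonadaptive recovery, assuming one-way functions. In suitable formats, videos that compress to $n^{0.01}$ bits then need $n^{0.99}$ measurements.

The closest earlier results that we know concern other problems. Gupta et al. [7] derive hardness of posterior sampling from one-way functions, for a specially constructed prior. Our lower bound concerns estimation, a fixed code, and matrices chosen by the algorithm's designer. Fici, Prezza and Venturini [8] efficiently learn Lempel–Ziv compressible strings from adaptive substring queries. Our measurements are linear, noisy and nonadaptive, and interpolated videos need not contain exact repeats.

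Several ingredients are borrowed. The upper bound uses the covering property of Lempel–Ziv parses [9] and the potential argument of boosting [10]. The lower bound uses the Goldreich–Goldwasser–Micali tree [11], its puncturing property [12], and an averaging of sensing energy in the spirit of [13]. Such trees are also used in leakage-resilient cryptography [14]. That an image decoder can be made to evaluate Boolean circuits is known from an attack on JBIG2 [15].

## II. Motion-compensated Codes

A video has $T$ frames of width $W\ge16$ and height $H\ge16$. All three are powers of two, and $n=WHT$. We list the pixels frame by frame and row by row, so a video is a vector in $[0,1]^n$. For a set $I$ of pixels, write
$$\langle \mathbf a,\mathbf b\rangle_I=\frac1{|I|}\sum_{i\in I}a_ib_i,\qquad \|\mathbf a\|_I^2=\langle\mathbf a,\mathbf a\rangle_I .$$
We omit $I$ when it is the whole video, so $\|\hat{\mathbf x}-\mathbf x\|^2$ is the mean squared error. The Euclidean norm is $\|\cdot\|_2$, and $C$ denotes absolute constants.

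The gray levels are $(i+\frac12)/256$ for $i=0,\dots,255$. The lowest is *black* and the highest is *white*. Each frame is divided into $16\times16$ macroblocks, and a row of macroblocks is a *strip*. A *description* assigns a one-bit flag to each frame and divides each strip into *runs* of two kinds.

- A *stored run* is one macroblock whose gray levels are listed. This covers intra-coded macroblocks and those with a coded residual.
- A *predicted run* consists of consecutive macroblocks sharing a vector $v\in(\frac12\mathbb Z)^2$. Its pixel $p$ takes the value of the previous frame at $p+v$, which must lie inside the frame. At a fractional position, this value is the mean of the two or four surrounding pixels.

The first frame is predicted from a black frame. The *exact decoder* keeps the means as they are. The *rounding decoder* replaces each mean by the nearest gray level, and breaks ties up or down according to the frame's flag. Let $\mathcal C_k^{\rm ex}$ and $\mathcal C_k^{\rm rd}$ be their outputs on descriptions with at most $k$ runs in total. Such a description takes $R=O(k\log n)$ bits.

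The macroblocks, the interpolation and the rounding flag follow the P-frames of MPEG-4 Part 2 [16]. Unlike the standard, the model has unbounded frame size and vector range, and it charges $O(\log n)$ bits for a run of any length.

Throughout, $\mathbf z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries with $0\le\sigma\le1$. The matrix $A$ may be random, but it is independent of $\mathbf x$ and $\mathbf z$. To fix the scale, its rows have Euclidean norms in $[\frac12,2]$. Thus $\sigma$ corresponds to $\sigma_z/\sigma_a$ in [1].

**Theorem 1.** *For every $k$ and $1/n\le\epsilon\le1$, there are a random matrix with $O(k\epsilon^{-14}\log^{16}n)$ rows and a polynomial-time decoder such that, for every $\mathbf x\in[0,1]^n$,*
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le\min_{\mathbf u\in\mathcal C_k^{\rm ex}}\|\mathbf x-\mathbf u\|^2+\epsilon. \tag{1}$$

The runs may be distributed arbitrarily among the frames, and prediction chains may have any length. The exponents have not been optimized and are not practical. With unlimited computation, $O(R/\epsilon^2)$ measurements give (1) for either codebook, as noted after Lemma 1.

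For $0\le\delta\le1/1024$, let $\mathcal Q_{k,\delta}$ be the set of videos within $\delta$, in every pixel, of some member of $\mathcal C_k^{\rm rd}$. This class has an efficient code with $R$ bits and distortion $\delta$. The encoder rounds every pixel, which gives the codeword. It then finds a parse of each frame with the fewest runs by dynamic programming, trying both flags.

In the next theorem, an *efficient decoder* is a randomized Boolean circuit of size polynomial in $n$ that reads $\mathbf y$ to polynomially many bits. The circuit may depend arbitrarily on $A$.

**Theorem 2.** *Assume that there are one-way functions secure against polynomial-size circuits. Fix $\gamma,\eta>0$, and let $H,T\ge n^\gamma$ and $k\ge HT/8$. Let $A$ have any distribution, with*
$$1\le m\le n^{1-\eta}(\delta^2+\sigma^2).$$
*Then, for every efficient decoder and all sufficiently large $n$, some $\mathbf x\in\mathcal Q_{k,\delta}$ satisfies*
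$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\ge0.24 .$$
*Its codeword has at most $H/8$ runs in each frame.*

Note that the constant estimate $\frac12$ has error at most $0.25$. The theorem covers noiseless measurements when $\delta>0$, and exact codewords when $\sigma>0$. Its dependence on $\delta$ and $\sigma$ is sharp in the following sense.

**Theorem 3.** *Given $s$, $\delta\le1/1024$ and $\sigma$, there are a random matrix with*
$$O\big((Ts+n(\delta^2+\sigma^2))\log^2n\big)$$
*rows and a polynomial-time decoder with the following property. If $\mathbf x$ is within $\delta$, in every pixel, of a rounded codeword with at most $s$ runs per frame, then the decoder returns that codeword with probability at least $1-1/n$.*

For a concrete example, take $H$ and $T$ of order $n^\gamma$ with $\gamma$ small, $k=HT/8$, $\delta=0$ and $\sigma=0.01$. Both codes then have $R=O(n^{2\gamma}\log n)$ bits. For any fixed target error below $0.24$, efficient recovery takes $R\cdot\mathrm{polylog}\,n$ measurements without rounding. With rounding, under the assumption of Theorem 2, it takes $n^{1-o(1)}$. In particular, no efficient replacement for the projection step can give the guarantee of [1] for this code.

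The hard videos are artificial and use long prediction chains. If no chain contains more than $G$ interpolations, the two decoders differ by at most $G/512$ in each pixel. Theorem 1 then gives error at most $(\delta+G/512)^2+\epsilon$ for the rounded code. We make no claim about adaptive measurements.

## III. Multiscale Residual Pursuit

This section proves Theorem 1.

### A. Probes and phrases

A *probe* of a set $I$ with $\mu$ rows uses the rows $\mathbf g_i/\sqrt{|I|}$, where the $\mathbf g_i$ have independent uniform signs on $I$ and vanish elsewhere. From its measurements $y_i$, form
$$\mathbf Y=\frac{\sqrt{|I|}}{\mu}\sum_{i=1}^\mu y_i\mathbf g_i .$$

**Lemma 1.** *For fixed $\mathbf x,\mathbf a\in\mathbb R^n$ and $1\le t\le\mu$, with probability at least $1-2e^{-t}$,*
$$|\langle\mathbf Y-\mathbf x,\mathbf a\rangle_I|\le C\sqrt{t/\mu}\,(\|\mathbf x\|_I+\sigma)\|\mathbf a\|_I .$$
*For $M$ fixed vectors with $\|\mathbf a\|_I\le1$, where $2\le M\le e^\mu$, the expected maximum of the left side is at most $C\sqrt{\log M/\mu}\,(\|\mathbf x\|_I+\sigma)$.*

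*Proof.* The quantity $\langle\mathbf Y,\mathbf a\rangle_I$ is the average of the independent variables $y_i\,\mathbf g_i^T\mathbf a/\sqrt{|I|}$, each with mean $\langle\mathbf x,\mathbf a\rangle_I$. The two factors have sub-Gaussian norms at most $C(\|\mathbf x\|_I+\sigma)$ and $C\|\mathbf a\|_I$. Their product is sub-exponential, so Bernstein's inequality applies [17, Lemma 2.7.7 and Theorem 2.8.1]. A union bound and integration of its tail give the second claim. ∎

For example, probe the whole video and let $\hat{\mathbf u}$ be the codeword nearest to $\mathbf Y$. Every codeword $\mathbf u$ satisfies
$$\|\mathbf x-\hat{\mathbf u}\|^2\le\|\mathbf x-\mathbf u\|^2+2\langle\mathbf Y-\mathbf x,\hat{\mathbf u}-\mathbf u\rangle .$$
Hence exhaustive search attains (1) with $O(R/\epsilon^2)$ rows.

Let $\mathcal Z_p$ be the set of vectors in $[0,1]^n$ that can be cut into at most $p$ *phrases*. A phrase is either a single entry or a copy of a segment that starts earlier. Overlap with that segment is allowed.

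**Lemma 2.** *$\mathcal C_k^{\rm ex}$ is contained in the convex hull of $\mathcal Z_{256k}$.*

*Proof.* Take a description of $\mathbf u\in\mathcal C_k^{\rm ex}$. Independently for each predicted run, replace its vector by a uniform choice among the one, two or four integer vectors over which it averages. Let $\mathbf U$ be the resulting video. The choices in a frame are independent of all earlier frames of $\mathbf U$. Induction on the frames therefore gives $\mathbb E\mathbf U=\mathbf u$.

In $\mathbf U$, a stored run gives 256 single entries, and a predicted run gives 16 copied segments. In the first frame these segments are constant instead, and each takes at most two phrases. So $\mathbf U\in\mathcal Z_{256k}$. ∎

The same proof applies when a run is any convex combination of displaced copies from earlier frames. Theorem 1 therefore also covers finer bilinear interpolation and averaging of several earlier reference frames.

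### B. The algorithm

Write $n=2^L$. A *block of level $j$* is a dyadic interval of length $2^j$, for $0\le j\le L$. Set
$$p=256k,\quad \tau=\Big(\frac{\epsilon}{16L}\Big)^2,\quad S=\lceil\tau^{-2}\rceil,\quad K=\lceil p/\tau\rceil,\quad \mu=\lceil C\tau^{-2}\log n\rceil .$$
We may assume $k\le n$.

We first describe a process in which every block $I$ has $S$ independent probes $\mathbf Y_I^1,\dots,\mathbf Y_I^S$, each with $\mu$ rows. Most of them will turn out to be unnecessary. The process keeps one estimate $\mathbf f_j^s\in[0,1]^n$ for each level, starting from $\mathbf f_j^1=\mathbf 0$. Round $s=1,\dots,S$ has three steps.

1. For each $1\le j\le L$, draw $K$ independent uniform blocks of level $j$. Record the restrictions of $\mathbf d_j^s=\mathbf f_{j-1}^s-\mathbf f_j^s$ to these blocks.
2. Form a library $\mathcal L^s\subset[-1,1]^n$. It consists of all translates of the recorded pieces (extended by zero and cut off at the ends of the video), the all-ones vector, the vector $\mathbf f_L^s$, and the negatives of all these.
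3. For each level $j$ and each block $I$ of that level, choose $\mathbf a\in\mathcal L^s$ maximizing $\langle\mathbf Y_I^s-\mathbf f_j^s,\mathbf a\rangle_I$. On $I$, set
$$\mathbf f_j^{s+1}\leftarrow\mathrm{clip}_{[0,1]}(\mathbf f_j^s+\tau\mathbf a). \tag{2}$$

The output is $\hat{\mathbf x}=S^{-1}\sum_{s=1}^S\mathbf f_L^s$.

Call a block *active* if it is drawn in some round or is one half of a drawn block. The whole video is active. The values of $\mathbf f_j^s$ on a block of level $j$ depend only on that block's probes and on earlier libraries. The libraries, in turn, use only the estimates on active blocks. So the same output is obtained by probing and updating the active blocks alone.

The draws do not depend on the measurements and can be made in advance. This defines a nonadaptive matrix with unit rows, and their number is at most
$$3SLK\cdot S\mu=O(k\epsilon^{-14}\log^{16}n).$$
Each library has polynomial size, so the decoder runs in polynomial time.

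### C. Analysis

We analyze the full process. Let $\mathbf r_j^s=\mathbf x-\mathbf f_j^s$, and define
$$\phi_j^s(\mathbf q)=\operatorname*{avg}_{I\text{ of level }j}\ \max_{\mathbf a\in\mathcal L^s}\langle\mathbf q,\mathbf a\rangle_I .$$
This is a seminorm in $\mathbf q$. Also $\phi_j^s\le\phi_{j-1}^s$, since the two halves of a block may choose different vectors $\mathbf a$. Write $\bar{\mathbb E}$ for expectation together with the average over $s=1,\dots,S$.

**Lemma 3.** *For every level $j$, $\ \bar{\mathbb E}\,\phi_j^s(\mathbf r_j^s)\le2\tau$.*

*Proof.* Fix a block $I$ of level $j$, and let $\mathbf a^s$ be its choice in round $s$. Clipping does not increase the distance to $\mathbf x$, so
$$\|\mathbf r_j^{s+1}\|_I^2\le\|\mathbf r_j^s\|_I^2-2\tau\langle\mathbf r_j^s,\mathbf a^s\rangle_I+\tau^2 .$$
Summing over $s$ gives
$$\bar{\mathbb E}\langle\mathbf r_j^s,\mathbf a^s\rangle_I\le\frac1{2\tau S}+\frac\tau2\le\tau .$$
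The probe $\mathbf Y_I^s$ is independent of $\mathcal L^s$. By Lemma 1, its largest error on the library has expectation at most $\tau/2$. Hence $\langle\mathbf r_j^s,\mathbf a^s\rangle_I$ falls short of $\max_{\mathbf a}\langle\mathbf r_j^s,\mathbf a\rangle_I$ by at most $\tau$ in expectation. Now average over $I$. ∎

The next lemma shows that a vector which correlates with a member of $\mathcal Z_p$ must also correlate with translates of a few of its own pieces.

**Lemma 4.** *Fix $\mathbf u\in\mathcal Z_p$, $j\ge1$ and $s$. Condition on the rounds before $s$, which determine $\mathbf d=\mathbf d_j^s$. Then*
$$\langle\mathbf d,\mathbf u\rangle^2\le2\,\mathbb E\phi_j^s(\mathbf d)+2p/K .$$

*Proof.* Let $B=2^j$. For a block $I$ of level $j$, let $I^*$ be the leftmost interval on which $\mathbf u$ has the same content as on $I$. Then $I^*$ contains the last position of some phrase. Otherwise it would lie inside a copied phrase, and the content would occur earlier.

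Assign $I$ to one such position $c$. This divides the blocks into at most $p$ classes. Let $\pi_c$ be the fraction of blocks in class $c$. Let $\tilde{\mathbf d}_I$ be the restriction of $\mathbf d$ to $I$, translated to $I^*$, and let $\bar{\mathbf d}_c$ be the mean of these vectors over class $c$.

The vector $\bar{\mathbf d}_c$ is supported on fewer than $2B$ positions, and $\beta_c=\|\bar{\mathbf d}_c\|_2^2/B$ lies in $[0,1]$. By the Jensen and Cauchy–Schwarz inequalities,
$$\langle\mathbf d,\mathbf u\rangle^2=\Big(\sum_c\pi_c\frac{\bar{\mathbf d}_c^T\mathbf u}{B}\Big)^2\le2\sum_c\pi_c\beta_c . \tag{3}$$

Suppose that one of the $K$ draws at level $j$ falls in class $c$. The first such draw $I'$ is uniform in the class. For each $I$ in the class, the library contains a translate $\mathbf a$ of the piece recorded on $I'$ such that
$$\langle\mathbf d,\mathbf a\rangle_I=\tilde{\mathbf d}_I^T\tilde{\mathbf d}_{I'}/B .$$
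The mean of this quantity over $I$ and $I'$ is $\beta_c$. If no draw falls in the class, its contribution to $\phi_j^s(\mathbf d)$ is still nonnegative. Since $\pi(1-\pi)^K\le1/K$,
$$\mathbb E\phi_j^s(\mathbf d)\ge\sum_c\pi_c\beta_c\big(1-(1-\pi_c)^K\big)\ge\sum_c\pi_c\beta_c-\frac pK .$$
Combining this with (3) proves the lemma. ∎

*Proof of Theorem 1.* Fix $\mathbf u\in\mathcal Z_p$. Since $\mathbf d_j^s=\mathbf r_j^s-\mathbf r_{j-1}^s$,
$$\phi_j^s(\mathbf d_j^s)\le\phi_j^s(\mathbf r_j^s)+\phi_{j-1}^s(\mathbf r_{j-1}^s).$$
Lemmas 3 and 4 therefore give $\bar{\mathbb E}\langle\mathbf d_j^s,\mathbf u\rangle^2\le10\tau$.

The library contains $\pm\mathbf 1$ and $\pm\mathbf f_L^s$, and blocks of level 0 are single pixels. Hence
$$|\langle\mathbf r_0^s,\mathbf u\rangle|\le\phi_0^s(\mathbf r_0^s),\qquad |\langle\mathbf r_L^s,\mathbf f_L^s\rangle|\le\phi_L^s(\mathbf r_L^s).$$
Using $\mathbf r_L^s=\mathbf r_0^s+\sum_{j=1}^L\mathbf d_j^s$, we obtain
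$$\bar{\mathbb E}\langle\mathbf r_L^s,\mathbf u-\mathbf f_L^s\rangle\le4\tau+L\sqrt{10\tau}\le8L\sqrt\tau=\epsilon/2. \tag{4}$$

The left side of (4) is affine in $\mathbf u$, and the process does not depend on $\mathbf u$. By Lemma 2, (4) holds for every $\mathbf u\in\mathcal C_k^{\rm ex}$. Finally, $\mathbf x-\mathbf u=\mathbf r_L^s-(\mathbf u-\mathbf f_L^s)$, so
$$\|\mathbf r_L^s\|^2\le\|\mathbf x-\mathbf u\|^2+2\langle\mathbf r_L^s,\mathbf u-\mathbf f_L^s\rangle .$$
By convexity, $\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le\bar{\mathbb E}\|\mathbf r_L^s\|^2$, and (1) follows. ∎

## IV. Computing with Rounding Errors

This section proves Theorem 2. We make the rounding decoder expand a short seed into a pseudorandom picture. Every step of this computation is visible in the video, which is why the encoder succeeds. Each output bit, however, can be learned efficiently only from a small set of pixels, and no matrix senses most of these sets well.

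### A. Logic gates

Call a column of macroblocks a *lane*. There are $2^\ell=W/16$ lanes. A strip is *flat* if each of its macroblocks is constant, so that it holds one gray level per lane. In this subsection we identify the levels with $0,\dots,255$.

A strip can be kept, or replaced by a copy of another strip, with one run. If a black strip is available, a strip can be shifted horizontally by whole lanes with two runs, the vacated lanes becoming black. A strip that is white in one lane and black elsewhere takes at most three runs.

**Lemma 5.** *The lane-wise minimum or maximum of two flat strips can be produced in $O(1)$ frames, using $O(1)$ scratch strips, one run per strip, and only vertical motion. The sequence of operations does not depend on the contents of the strips.*

*Proof.* We first produce the rounded mean $c$ of flat strips $a$ and $b$. Copy them into two adjacent scratch strips. In the next frame, predict the upper strip from half a pixel below, and the lower strip from half a pixel above. The pixel row on each side of their common boundary now holds $c$, rounded up or down as the flag dictates.

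Suppose that $i$ rows on each side of the boundary hold $c$. Predict the upper strip from $i$ pixels below and the lower strip from $i$ pixels above. Then $2i$ rows on each side hold $c$. After the steps $i=1,2,4,8$, both strips are flat and equal to $c$.

Now put $c_0=a$ and $c_{i+1}=\lfloor(c_i+b)/2\rfloor$. Then $c_i=b+\lfloor(a-b)/2^i\rfloor$. Since $|a-b|\le255$,
$$c_8=\begin{cases}b-1,&a<b,\\ b,&a\ge b.\end{cases}$$
Replacing $b$ by $c_8$, 255 times in succession, gives $\min(a,b)$. Rounding up instead gives $\max(a,b)$. ∎

Represent a bit by two strips, with (white, black) for 1 and (black, white) for 0. Negation exchanges the two strips. Conjunction takes the minimum of the first strips and the maximum of the second strips. Thus a circuit of size $g$, made of these gates, can be evaluated in all lanes at once with $O(g)$ strips and $O(g)$ frames. A lane whose input strips are all black has all-black outputs.

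### B. The hard videos

One-way functions give a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ [18]. It has circuits of size $g=\lambda^{O(1)}$, and no polynomial-size circuit distinguishes its output from uniform with non-negligible advantage. Take $\lambda=\lceil n^\beta\rceil$, where $\beta>0$ is a small constant, and assume $g\ge\lambda$.

Divide the video into *cells*, each consisting of $h$ consecutive strips during $t$ consecutive frames. The first strip of every cell stays black. The first frame of a cell copies that strip to all the others.

Each cell independently draws a uniform lane $\theta\in\{0,1\}^\ell$, written in binary, and a uniform seed $\kappa_\varnothing\in\{0,1\}^\lambda$. Define seeds on the binary tree of depth $\ell$ by
$$(\kappa_{w0},\kappa_{w1})=G(\kappa_w).$$
For a node $w$ of depth $j$, let $\pi(w)$ be the lane $(w,\theta_{j+1},\dots,\theta_\ell)$. At stage $j$, a set of $2\lambda$ strips holds $\kappa_w$ in lane $\pi(w)$ for every $w$ of depth $j$, and is black in all other lanes.

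To reach stage 0, create a strip that is white only in lane $\theta$. Copy either this strip or the black strip into each of the $2\lambda$ strips, according to $\kappa_\varnothing$.

To pass from stage $j$ to stage $j+1$, evaluate $G$ in all lanes. The children whose last digit is $\theta_{j+1}$ are already in their lanes. Shift the strips holding the other children by the place value of digit $j+1$, in the direction that flips this digit. Merge the two sets of strips by taking maxima.

After stage $\ell$, copy the strip that is white where the first bit of the seed is 1 into all strips of the cell except the black one. Keep them unchanged until the cell ends. We call these the *display pixels*. In lane $a$, they show the first bit of $\kappa_a$.

The computation takes $t_0=O((\ell+1)g)$ frames. Choose powers of two $h=O(g)$ and $t=O((\ell+1)g)$ such that there are enough strips, $h\ge1000$, and $t\ge1000t_0$. At least a fraction $0.998$ of all pixels are then display pixels.

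One lane of one cell contains $V=256ht$ pixels. For $\beta$ small enough and $n$ large,
$$h\le H/16,\qquad t\le T,\qquad (\ell+1)^2V^2\le n^{\eta/2}. \tag{5}$$

All cells follow the same schedule, so they agree on the flag of each frame. We shift one strip at a time, so a frame of a cell uses at most $h+2\le2h$ runs. The resulting random video $\mathbf u$ therefore lies in $\mathcal C_k^{\rm rd}$ and has at most $H/8$ runs per frame.

### C. Proof of Theorem 2

Let $\mathbf x=\mathbf u+\mathbf w$, where $\mathbf w$ has i.i.d. $\mathcal N(0,\delta_0^2)$ entries and $\delta_0=\delta/(2\sqrt{\ln n})$. With probability at least $1-2/n$, every $|w_i|\le\delta$, and then $\mathbf x\in\mathcal Q_{k,\delta}$. We may assume that the decoder clips its output to $[0,1]$.

Fix $A$. All the estimates below are uniform in $A$. Given $\mathbf u$, the vector $\mathbf y$ is Gaussian with mean $A\mathbf u$ and covariance $\Sigma=\delta_0^2AA^T+\sigma^2I$.

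Put $M=A^T\Sigma^+A$, where $\Sigma^+$ is the pseudoinverse. Its nonzero eigenvalues are $s_i^2/(\delta_0^2s_i^2+\sigma^2)$, where the $s_i$ are the nonzero singular values of $A$. Hence $\delta_0^2\operatorname{tr}M\le m$ and $\sigma^2\operatorname{tr}M\le4m$, which gives
$$\operatorname{tr}M\le\frac{5m}{\delta_0^2+\sigma^2}\le20\,n^{1-\eta}\ln n. \tag{6}$$

Choose a display pixel $i$ uniformly and independently of $\mathbf u$. Its cell and its lane $a$ are uniform. Let $D$ consist of all pixels of that cell in the lanes
$$\pi(\varnothing),\ \pi(a_1),\ \pi(a_1a_2),\ \dots,\ \pi(a).$$
Let $\mathbf u'$ be $\mathbf u$ with the entries in $D$ set to zero, and let $\mathbf y'=A(\mathbf u'+\mathbf w)+\mathbf z$.

*Step 1: the measurements barely depend on $D$.* Since $a$ and $\theta$ are independent and uniform, each of the $\ell+1$ listed lanes is uniform. So every fixed pixel belongs to $D$ with probability at most $(\ell+1)V/n$. Also $|D|\le(\ell+1)V$.

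The vector $\mathbf e=\mathbf u-\mathbf u'$ is supported on $D$ and has entries in $[0,1]$. Since $M$ is positive semidefinite,
$$\mathbf e^TM\mathbf e\le|D|\sum_{q\in D}M_{qq}.$$
By (5) and (6),
$$\mathbb E\,\mathbf e^TM\mathbf e\le\frac{(\ell+1)^2V^2}{n}\operatorname{tr}M\le20\,n^{-\eta/2}\ln n .$$

Given $\mathbf u$, $i$ and $D$, the vectors $\mathbf y$ and $\mathbf y'$ are Gaussian with the same covariance. Their means differ by $A\mathbf e$, which lies in the range of $\Sigma$. Their relative entropy is therefore $\mathbf e^TM\mathbf e/2$. By Pinsker's inequality, their expected total variation distance is $o(1)$. The squared error lies in $[0,1]$, so
$$\mathbb E(\hat x_i(\mathbf y)-u_i)^2\ge\mathbb E(\hat x_i(\mathbf y')-u_i)^2-o(1). \tag{7}$$

*Step 2: the remaining pixels do not reveal $u_i$.* Fix $i$, $\theta$ and all other cells. The contents of any lane of the chosen cell can be computed in polynomial time from the seeds of the nodes $w$ that $\pi$ places in that lane. A lane outside $D$ holds no node of the path from the root to $a$. Every node off this path is one of the $\ell$ siblings of path nodes, or a descendant of one. Hence $\mathbf u'$ can be computed in polynomial time from the $\ell$ sibling seeds.

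These seeds and $\kappa_a$ are jointly indistinguishable from $\ell+1$ independent uniform strings. To see this, go down the path and replace one application of $G$ at a time by a uniform pair. At each step, the input to that application is uniform and is used nowhere else. The total advantage of a polynomial-size circuit is thus at most $\ell$ times a negligible function of $\lambda$.

Consider the test that takes these seeds, computes $\mathbf u'$ and $u_i$, samples $\mathbf y'$, and accepts with probability $(\hat x_i(\mathbf y')-u_i)^2$. Up to error $o(1)$, it has a polynomial-size circuit. Indeed, $m\ge1$ implies that each coordinate of $\mathbf y'$ has variance at least $n^{-2}$. So computing with sufficiently many, but polynomially many, digits reproduces the bits read by the decoder except with probability $o(1)$.

When the seeds are independent, $u_i$ is independent of $\mathbf y'$ and is equally likely to be black or white. The acceptance probability is then at least $(255/512)^2$. The right side of (7) is therefore at least $(255/512)^2-o(1)$.

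*Step 3: averaging.* Averaging over $i$ and $A$ gives
$$\mathbb E\|\hat{\mathbf x}-\mathbf u\|^2\ge0.998\,(255/512)^2-o(1)>0.247$$
for large $n$. Conditioning on $\max_i|w_i|\le\delta$ changes this by $o(1)$. So some fixed $\mathbf x=\mathbf u+\mathbf w\in\mathcal Q_{k,\delta}$ has $\mathbb E\|\hat{\mathbf x}-\mathbf u\|^2\ge0.246$. By the triangle inequality,
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\ge\big(\sqrt{0.246}-1/1024\big)^2>0.24 .\qquad∎$$

## V. Frame-by-frame Gradient Descent

This section proves Theorem 3 by applying C-GD to one frame at a time. Let $N=WH$ and
$$\mu=\lceil C_1(s+N(\delta^2+\sigma^2))\log n\rceil ,$$
where $C_1$ is a large constant. Each frame receives $L+1$ independent probes with $\mu$ rows each, which gives the stated total. Below, all vectors and normalized norms refer to one frame.

Suppose that the previous frame of the codeword has been recovered exactly. Let $\mathcal F$ be the set of frames that the rounding decoder can produce from it with at most $s$ runs. Then $|\mathcal F|\le n^{Cs}$. A nearest point of $\mathcal F$ can be found by dynamic programming over the macroblock position and the number of runs, for each value of the flag. Let $\mathbf u\in\mathcal F$ be the current frame of the codeword.

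Start from $\mathbf v=\mathbf 0$. At each step, subtract the contribution of $\mathbf v$ from a fresh probe, which gives a probe of $\mathbf x-\mathbf v$. Add $\mathbf v$ to its estimate and call the result $\mathbf Y$. Then replace $\mathbf v$ by the point $\mathbf c\in\mathcal F$ nearest to $\mathbf Y$.

At most $n^{C\min(j,s)}$ members of $\mathcal F$ differ from $\mathbf u$ in exactly $j\ge1$ pixels. By Lemma 1 and a union bound, with probability at least $1-n^{-3}$, every such member, for every $j$, satisfies
$$|\langle\mathbf Y-\mathbf x,\mathbf c-\mathbf u\rangle|\le C\sqrt{\frac{\min(j,s)\log n}{\mu}}\,\big(\|\mathbf v-\mathbf u\|+\delta+\sigma\big)\|\mathbf c-\mathbf u\| .$$

Nonzero entries of $\mathbf c-\mathbf u$ have magnitude at least $1/256$. Hence
$$\langle\mathbf x-\mathbf u,\mathbf c-\mathbf u\rangle\le256\,\delta\,\|\mathbf c-\mathbf u\|^2\le\tfrac14\|\mathbf c-\mathbf u\|^2 .$$
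The nearest point also satisfies $\|\mathbf c-\mathbf u\|^2\le2\langle\mathbf Y-\mathbf u,\mathbf c-\mathbf u\rangle$. These three inequalities give
$$\|\mathbf c-\mathbf u\|\le4C\sqrt{\frac{\min(j,s)\log n}{\mu}}\,\big(\|\mathbf v-\mathbf u\|+\delta+\sigma\big). \tag{8}$$

For large $C_1$, the factor before the parenthesis is at most $1/2$. After $L$ steps we therefore have $\|\mathbf v-\mathbf u\|\le\delta+\sigma+1/n$.

If the last step returned a frame with $j\ge1$ wrong pixels, then $\|\mathbf c-\mathbf u\|\ge\sqrt{j/N}/256$. Inequality (8) would then give
$$\mu\le C'N(\delta+\sigma+1/n)^2\log n$$
for an absolute constant $C'$, contrary to the choice of $C_1$. So the frame is recovered exactly. A union bound over the $T(L+1)\le n^2$ steps completes the proof. ∎
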